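# Rounding Instantaneous Multicommodity Flows Over Time in Undirected Networks with Storage

Claude

*Autonomous unpublished manuscript*

## Abstract

When all transit times are zero, a fractional flow of one commodity can be made integral without increasing the number of waves in which it is sent. What does integrality cost when there are many commodities? If flow cannot wait at intermediate nodes, the number of waves can grow by a factor of $\Omega(\sqrt n)$ on $n$ nodes. We show that the loss is far smaller in undirected networks with integer data and unlimited node storage.

Let $\rho=1+\log n/\log(2T)$. A fractional multicommodity flow that uses $T$ waves can be rounded, in expected polynomial time, to an integral one that uses $O(\rho^5T)$ waves. Thus the loss is always $O(\log^5 n)$, and $O(T+n^\varepsilon)$ waves suffice for each fixed $\varepsilon>0$. For every $T\ge2$, some undirected networks need $\Omega(T\sqrt{\rho/\log(2\rho)})$ waves. So for $T\ge 2$ the worst-case loss lies between two fixed powers of $\rho$, and it is bounded precisely when $T\ge n^{\Omega(1)}$. In directed networks the loss can be $\Omega(n^{1/8})$ even with storage. The bound of $O(\log^5n)$ on the loss extends to simple undirected networks with nonnegative integer transit times.

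## 1 Introduction

Flows over time, which go back to Ford and Fulkerson [10], describe shipments that a network cannot carry all at once. The simplest case is that of zero transit times. Capacity is then the only cause of delay, and a solution is a sequence of static flows, or *waves*. If flow is divisible, the same wave can be repeated at every step. Fleischer and Orlin [8] show that for one commodity this stationary solution can be rounded to an integral one with the same number of waves. They name multicommodity demands and transit times as the harder problems that their model might help to solve.

This paper treats the rounding problem for many commodities. The difficulty is that, with unit capacities, an integral wave is a set of edge-disjoint paths. A planar example of Garg, Vazirani, and Yannakakis [12] has $\Omega(\sqrt n)$ commodities that can be routed together at half value, although no two of them have edge-disjoint paths.

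Storage offers a way around this obstruction, since a unit may travel part of the way, wait, and continue in a later wave. Storage does not help a fractional flow or a single commodity. We show that for integral multicommodity flows in undirected networks it reduces the loss from polynomial to polylogarithmic, and to a constant when the horizon is at least a fixed power of $n$.

### 1.1 The Model

A network has $n\ge2$ nodes and $m$ edges, and edge $e$ has a positive integer capacity $u_e$. Networks are undirected except in Section 6.2. There are $k$ commodities, each with a source, a sink, and an integer demand. We regard a demand as a set of indivisible *units*. We write $\log$ for the logarithm to base two.

In one *wave*, each unit either stays where it is or moves along a path of any length. At most $u_e$ units may cross edge $e$, counting both directions together. Any number of units may wait at a node between waves. An *integral flow over time* is a sequence of waves that takes every unit from its source to its sink. A *fractional flow over time* is defined in the same way, with divisible units.

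A static flow has *congestion* $T$ if it sends at most $Tu_e$ across each edge $e$. Throughout, $T$ is a positive integer. A fractional flow with $T$ waves exists if and only if some static flow of congestion $T$ meets the demands. In one direction we add the waves, and in the other we divide the static flow by $T$.

A collection of node pairs satisfies the *cut condition for* $T$ if every cut separates at most $T$ times as many pairs as its capacity. This holds whenever the pairs can be routed with congestion $T$.

We use the following theorem of Leighton, Maggs, and Rao [17], made algorithmic by Leighton, Maggs, and Richa [18].

**Theorem 1.1** *Suppose each of a set of packets has a directed path of at most $H$ arcs, none repeated, and each arc lies on at most $C$ paths. Then the packets can be delivered in $O(C+H)$ steps, where in each step a packet crosses at most one arc and an arc carries at most one packet. Such a schedule can be found in expected polynomial time.*

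### 1.2 Our Contribution

Suppose a fractional flow over time uses $T$ waves, and set
$$\rho=1+\frac{\log n}{\log (2T)} .$$
Our main result, Theorem 5.3, finds an integral flow over time with $O(\rho^5T)$ waves. The bound does not depend on the number of commodities, the demands, or the capacities. It gives an $O(\log^5n)$-approximation algorithm for the quickest integral multicommodity flow in our model. Applied with horizon $T+\lceil n^\varepsilon\rceil$, where $0<\varepsilon\le1$, it gives
$$O\big(\varepsilon^{-5}(T+n^\varepsilon)\big)$$
waves. We also prove a bound that is independent of the size of the network. If $K\ge2$ units satisfy the cut condition for $T$, then $O(T\log^3K+\log^5K)$ waves suffice (Theorem 5.2).

The parameter $\rho$ is the right one. For all $n$ and all $T\ge2$, Theorem 6.1 gives an instance that needs $\Omega(T\sqrt{\rho/\log(2\rho)})$ waves. In particular, no bound of the form $O(T+n^{o(1)})$ holds. We do not determine the exponent of $\rho$, which lies between $1/2$ and $5$.

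The restriction to undirected networks is necessary. Theorem 6.2 gives directed instances with $T=2$ that need $\Omega(n^{1/8})$ waves. Zero transit times are not necessary for a polylogarithmic bound (Theorem 7.1).

The main waves of our solution are integral flows of a *single* commodity. Such a flow provides edge-disjoint paths, but we cannot dictate which ends they join. We show that a suitable mixture of these waves nevertheless lets most units reach their sinks with few transfers. We then thin the mixture to a short list of waves that can be repeated periodically.

Used directly, this method loses a factor of $\log n$ even for long horizons. We remove that factor by allowing each unit to skip a few pieces of its path, and routing the skipped pieces recursively.

### 1.3 Related Work

Fleischer and Skutella [9] give approximation schemes for quickest fractional multicommodity flows with transit times. The integral problem with unit transit times is packet routing, for which Srinivasan and Teo [21] obtain a constant factor from Theorem 1.1. There the length of a path is a lower bound on the time to traverse it, which fails when transit times are zero. In our model, randomized rounding [20] and Theorem 1.1 give $O(T+n)$ waves. We know of no earlier subpolynomial bound on the loss in general undirected networks. A lower bound of roughly $\log\log n$ follows from the integrality gap for undirected congestion minimization [1]. A similar model, with rounds of nearly node-disjoint paths, appears in quantum routing [7].

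Another way around the example of [12] is to relax capacities. Chuzhoy and Li [6] route a polylogarithmic fraction of the optimum with congestion two. This line of work uses well-linked decompositions [5] and the cut-matching game of Khandekar, Rao, and Vazirani [16]. The idea of building a routing network from single-commodity flows is theirs. These tools may well give some polylogarithmic bound for our problem, but their losses do not shrink as $T$ grows. Low-step flow emulators [13] also shorten the routes of multicommodity flows, but concern fractional flows.

Several ingredients come from earlier work. Lemma 3.2 extends the analysis of Bourgain's random subsets [4] from pairs of points to sequences. These subsets were first applied to flows in [2, 19]. Lemma 4.1 is a version of the bound on parallel-greedy graphs of Haeupler, Hershkowitz, and Tan [14], sharpened by Bodwin, Haeupler, Hershkowitz, and Tan [3]. Grouping terminals along a spanning tree is standard [5], and our mixture is computed by Zinkevich's gradient method [22]. The lower bounds use the crossing gadget of [12]. The directed one forces paths by convexity, as in [15].

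## 2 Scheduling on edge-disjoint lines

In this section, we separate the choice of routes from their timing. View edge $e$ as $u_e$ parallel edges of capacity one. A *line* is a connected subgraph, possibly a single node. A *layout* is a set of edge-disjoint lines. A *ride* takes one unit between two nodes of a line. One wave can provide one ride on every line of a layout.

A *plan* consists of a list of layouts and, for each unit, a random *route*. A route is a sequence of rides from the unit's source to its sink. A layout may be listed several times, and lines in different entries of the list are regarded as different. The *load* of the plan is the largest expected number of rides on a line. Its *length* is the largest number of rides in a route.

**Lemma 2.1** *A plan for $K$ units with $R$ layouts, load at most $C$, and length at most $H\ge1$ yields an integral flow over time with $O(R(C+H+\log K))$ waves.*

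**Proof:** Draw the routes independently. If a route uses a line twice, replace everything from its first boarding to its last exit by one ride. The number of rides on a line is now a sum of independent zero-one variables with some mean $\nu\le C$. For $t=\lceil 6C+6+\log(2KH)\rceil$, it is at least $t$ with probability at most $\nu^t/t!\le\nu2^{-t}$. The means sum to at most $KH$. So with probability at least $1/2$, every line has fewer than $t$ rides. We redraw until this happens.

Represent each line by an arc, and join consecutive lines of a route by an arc private to that route. Theorem 1.1 gives a schedule with $O(t+H)$ steps. Each step is carried out by $R$ waves, one for each layout. ∎

## 3 Finding one good wave

In this section, each of $K$ units has a sequence of *stops* $v_0,\dots,v_B$, leading from its source to its sink. Stops are located at nodes, but we treat all $K(B+1)$ of them as distinct objects. A pair of consecutive stops is a *leg*. We assume that the $KB$ legs satisfy the cut condition for $T$.

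We may assume the network is connected, since layouts in different components can be merged. Capacities above $KB$ may be lowered to $KB$.

### 3.1 Grouping the stops

Root a spanning tree, and process its nodes from the leaves upward. Node $v$ holds several bundles. Each stop at $v$ is a bundle by itself, and each child passes up one bundle of fewer than $T$ stops. Merge these bundles one at a time. Whenever the merged set has at least $T$ stops, declare it a *group* with *hub* $v$, and begin a new set. Pass what is left to the parent. At the root, any remaining stops form one last group.

The *tree* of a group is the union of the spanning-tree paths from its stops to its hub. Only one bundle crosses each edge, so these trees form a layout. Let $X$ be the set of groups and $N=|X|$. Every group has fewer than $2T$ stops, and all but at most one have at least $T$. Hence
$$N\le 4KB/T\qquad\text{if } N\ge2. \tag{1}$$

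A matching on $X$ is *realizable* if there are edge-disjoint paths joining the hubs of its matched pairs. These paths form a layout. For $\phi:X\to\mathbf R$, let $\mathrm{Var}(\phi)$ be the sum over all legs of $|\phi(x)-\phi(y)|$, where $x$ and $y$ are the groups of the two stops of the leg.

**Lemma 3.1** *For any $\phi$, one minimum cost flow computation finds a realizable matching $M$ with*
$$\sum_{xy\in M}|\phi(x)-\phi(y)|\ \ge\ \frac{\mathrm{Var}(\phi)}{5T}.$$

**Proof:** For each leg, place a supply of $1/(5T)$ at the group with smaller $\phi$ and an equal demand at the other group, breaking ties arbitrarily. Let $\beta_x$ be the net demand of group $x$. Each stop is in at most two legs, so $|\beta_x|\le1$. Also $\sum_x\phi(x)\beta_x=\mathrm{Var}(\phi)/(5T)$.

Consider a cut of capacity $c$. If it separates the two hubs of a leg, then it separates the two stops of the leg, or it separates one of these stops from its hub. The first happens for at most $Tc$ legs. The cut meets at most $c$ group trees, so the second happens for at most $4Tc$ legs. The net demand of the hubs on either side is therefore at most $c$. By Gale's theorem [11], a feasible single-commodity flow meets the demands $\beta$.

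Add a new node $w$, and for each group $x$ join its hub to $w$ by an edge of capacity one. Our flow extends to a circulation that sends $\beta_x$ into $w$ on this edge. Among all feasible circulations, some integral one maximizes $\sum_x\phi(x)\beta_x$. Decompose it into cycles. The cycles through $w$ give the required matching. ∎

### 3.2 Choosing the potential

Let $d$ be a metric on $X$, and let $\Lambda\ge1$ be an integer with $N\le2^\Lambda$. Choose $j$ uniformly from $\{1,\dots,\Lambda\}$, and put each point of $X$ into a set $A$ independently with probability $2^{-j}$. Define $\phi(x)=d(x,A)$, with $\phi=0$ if $A$ is empty. Then $|\phi(x)-\phi(y)|\le d(x,y)$ for all $x,y$.

Consider a sequence $x_0,\dots,x_B$ in $X$. Deleting at most $b$ of its $B$ steps breaks it into at most $b+1$ *runs*. Charge each run the distance between its first and last points. The *$b$-cost* of the sequence is the least possible total charge.

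**Lemma 3.2** *If $x_0,\dots,x_B$ has $b$-cost $c$, then*
$$\mathbf E\sum_{i=1}^B|\phi(x_i)-\phi(x_{i-1})|\ \ge\ \frac{c\,\ln(b+2)}{24\Lambda}.$$

**Proof:** For $\lambda>0$, start at index $0$ and repeatedly advance to the first later index whose point is farther than $\lambda$ from the current point. Let $g(\lambda)$ be the number of advances. Deleting the last step of each advance leaves $g(\lambda)+1$ runs, each charged at most $\lambda$. So either $g(\lambda)\ge b+1$ or $c\le(g(\lambda)+1)\lambda$. It follows that
$$\int_0^\infty g(\lambda)\,d\lambda\ \ge\ \int_0^c\min\{b+1,\ c/\lambda-1\}\,d\lambda\ =\ c\ln(b+2). \tag{2}$$

Say that a pair $x,y$ *crosses* $t$ if exactly one of $\phi(x),\phi(y)$ is at most $t$. Suppose $d(x,y)>2t$. The closed balls of radius $t$ around $x$ and $y$ are disjoint. Let $a\le2^{\Lambda-1}$ be the size of the smaller one. With probability $1/\Lambda$ we have $a<2^j\le2a$. In that case $A$ misses the smaller ball with probability at least $1/4$. Independently, it meets the other ball with probability at least $1-e^{-1/2}>1/3$. Thus the pair crosses $t$ with probability at least $1/(12\Lambda)$.

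If the ends of an advance cross $t$, then so does one of its steps. Hence the expected number of steps that cross $t$ is at least $g(2t)/(12\Lambda)$. The sum in the lemma is the integral over $t\ge0$ of the number of steps that cross $t$. Now apply (2). ∎

## 4 Thinning a mixture of waves

A mixture of many different waves is of no use when the horizon is short. In this section, we show that a small sample of them can carry nearly all the traffic of the mixture. Fix a set of $N\ge2$ points and an integer $r\ge1$, and let $\Gamma=2N^{1+1/r}\log N$. We include a proof of the following known bound [3, 14] to fix the constants.

**Lemma 4.1** *Let $M_1,M_2,\dots$ be matchings such that the ends of each edge of $M_i$ are at distance more than $2r$ in $M_1\cup\dots\cup M_{i-1}$. Then they have at most $\Gamma$ edges in all.*

**Proof:** Let $\theta=N^{-1/r}/2$. In the current union, let $\Phi(x)$ be the sum of $\theta^{\mathrm{dist}(x,z)}$ over all $z$ within distance $r$ of $x$. Then $1\le\Phi(x)\le N$, and $\Phi(x)$ never decreases. Points at distance exactly $r$ contribute at most $N\theta^r\le\Phi(x)/2$.

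Let $xy\in M_i$. Before $M_i$ is added, the balls of radius $r$ around $x$ and $y$ are disjoint. So adding $M_i$ raises $\Phi(x)$ by at least $\theta\Phi(y)/2$, and $\Phi(y)$ by at least $\theta\Phi(x)/2$. Their product grows by a factor of at least $1+\theta$. Since $M_i$ is a matching, $\prod_x\Phi(x)$ grows by a factor of at least $(1+\theta)^{|M_i|}\ge2^{\theta|M_i|}$. This product is at most $N^N$, so there are at most $N\log N/\theta=\Gamma$ edges. ∎

Now let $M$ be a random matching, and for each pair $e$ let $\mu_e=\Pr[e\in M]$. Given $R$, let $L=\lceil\log(RN)\rceil$. We keep graphs $F_0,\dots,F_L$, initially empty, and perform $R$ rounds. Round $i$ has two parts.

1. For each pair $e$ in turn, try to send an amount $\mu_e$ between its ends. Use paths of at most $2r$ edges in $F_0$ for as long as one exists, then such paths in $F_1$, and so on. An edge is removed from its graph as soon as the total flow on it, over all rounds, reaches $4r$. Let $\mu_e^{ij}$ be the amount sent in $F_j$, and let $\mu_e^{i,L+1}$ be the amount not sent.
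2. Draw an independent copy $M_i$ of $M$. Give each $e\in M_i$ the label $j$ with probability $\mu_e^{ij}/\mu_e$. If $j\ge1$, insert this copy of $e$ into $F_{j-1}$.

**Lemma 4.2** *The procedure sends at most $R\mu_e$ between the ends of each pair $e$, on paths of at most $2r$ edges of $M_1,\dots,M_R$. Each edge of each $M_i$ carries at most $4r$. The expected total amount not sent is at most $2\Gamma+1$.*

**Proof:** Only the last claim needs an argument. Let $a_j=\mathbf E\sum_{i,e}\mu_e^{ij}$. For $j\ge1$, the expected number of edges inserted into $F_{j-1}$ equals $a_j$.

If $e$ is inserted into $F_{j-1}$ in round $i$, then at some moment of that round $F_{j-1}$ had no path of at most $2r$ edges between its ends. Every edge from an earlier round that is never removed was present at that moment. So Lemma 4.1 applies to the edges of $F_{j-1}$ that are never removed, and there are at most $\Gamma$ of them.

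Each removed edge carries $4r$, and the expected total flow on the edges of $F_{j-1}$ is at most $2ra_{j-1}$. Therefore $a_j\le\Gamma+a_{j-1}/2$. Since $a_0\le RN\le2^L$, we get $a_{L+1}\le2\Gamma+1$. ∎

Each use of a path either finishes a pair or removes an edge, so the procedure takes time polynomial in $R$ and $N$.

## 5 Rounding a stationary multicommodity flow

### 5.1 Building a plan

We return to the setting of Section 3. A route may now *skip* a leg of its own unit, passing from one stop to the next without a ride. Fix integers $0\le b\le B$, $Q\ge2$, and $\Lambda\ge\log(K(B+1))$. Define
$$r=\Big\lceil\frac{\Lambda}{\log Q}\Big\rceil,\qquad \alpha=\Big\lceil\frac{120\Lambda}{\ln(b+2)}\Big\rceil,\qquad h=32\alpha BQ,\qquad Z=160BQ^3 .$$

**Proposition 5.1** *If the legs satisfy the cut condition for $T$, there is a plan with $O(\alpha r^2Z)$ layouts, load at most $8T/Z$, and length $O(\alpha rBQ)$, in which each route skips at most $b$ legs, each at most once. The plan can be built and sampled in expected time polynomial in $n,K,B,Q$, and $\Lambda$.*

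**Proof:** We give a plan with $O(\alpha rZ)$ layouts that serves all but $K/Q$ of the units. We then repeat the construction on the remaining units, with new groups and new layouts. Since $K<Q^r$, at most $r$ passes are needed.

Form the groups of Section 3.1, and list the layout of their trees $Z$ times. Each ride on a tree uses a random one of its $Z$ copies. If $N=1$, one such ride serves each unit. So assume $N\ge2$.

A *hop* is a move between two groups. An *itinerary* for a unit skips at most $b$ legs. For each remaining run of stops, it gives a sequence of hops from the group of the first stop to the group of the last.

*Responding to prices.* Give each pair $e$ of groups a price $\ell_e\in[0,1]$. Let $d$ be the shortest path metric on $X$ for the lengths $\ell_e+1/h$. The shortest itinerary of unit $i$ has length $c_i$, the $b$-cost of its sequence of groups, and can be found by dynamic programming. If $c_i<1$, the unit takes this itinerary, which has fewer than $h$ hops. Otherwise the unit is dropped. Let $f$ be the number of dropped units, and $y_e$ the number of hops on pair $e$. Then
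$$f+\langle\ell,y\rangle\le\sum_ic_i .$$

Draw $\phi$ as in Section 3.2, and let $M$ be the matching of Lemma 3.1, with incidence vector $\chi$. By Lemmas 3.1 and 3.2,
$$\alpha T\;\mathbf E\sum_{xx'\in M}d(x,x')\ \ge\ \sum_ic_i .$$
The distance between the ends of $e$ is at most $\ell_e+1/h$, and $|M|\le N/2$. Setting $g=y-\alpha T\chi$ and using (1), we obtain
$$\mathbf E\big[f+\langle\ell,g\rangle\big]\ \le\ \frac{\alpha TN}{2h}\ \le\ \frac K{16Q}. \tag{3}$$

*Mixing the responses.* The Euclidean norm of $g$ is at most $G=Kh+\alpha TN$. Let $\eta=1/(16QG^2)$ and $I=16QN^2/\eta$. Start from $\ell^1=0$. For $t=1,\dots,I$, compute the response $f^t,y^t,M^t,g^t$ to $\ell^t$, and let $\ell^{t+1}$ be the point of the unit cube nearest to $\ell^t+\eta g^t$. For every $\ell^*$ in the cube,
$$\|\ell^{t+1}-\ell^*\|^2\le\|\ell^t-\ell^*\|^2-2\eta\langle\ell^*-\ell^t,g^t\rangle+\eta^2G^2 .$$
Summing over $t$ gives
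$$\frac1I\sum_t\langle\ell^*-\ell^t,g^t\rangle\ \le\ \frac{N^2}{2\eta I}+\frac{\eta G^2}2\ =\ \frac1{16Q}.$$
Let $\bar f$, $\bar y$, and $\mu$ be the averages of the $f^t$, the $y^t$, and the incidence vectors of the $M^t$. Take for $\ell^*$ the indicator of the pairs with $\bar y_e>\alpha T\mu_e$. Together with (3), this gives
$$\mathbf E\Big[\bar f+\sum_e(\bar y_e-\alpha T\mu_e)^+\Big]\ \le\ \frac K{8Q}. \tag{4}$$

*Thinning.* Apply Lemma 4.2 to a matching chosen uniformly from $M^1,\dots,M^I$, with $R=\alpha rZ$. List the layouts that realize the $R$ sampled matchings. Multiply the flow by $\alpha T/R=T/(rZ)$, and let $z_e\le\alpha T\mu_e$ be the amount now sent for pair $e$. Each line carries at most $4T/Z$. Since $N^{1/r}\le Q$, we have $2\Gamma+1\le5NQ\Lambda$. Using (1) and $\Lambda/r\le Q$,
$$\mathbf E\sum_e(\alpha T\mu_e-z_e)\ \le\ \frac{5NQ\Lambda T}{rZ}\ \le\ \frac{20KBQ^2}{Z}\ =\ \frac K{8Q}. \tag{5}$$

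*Forming routes.* Each unit picks $t$ uniformly and follows its itinerary from response $t$. It fails if it was dropped in that response. A hop on pair $e$ succeeds independently with probability $\min\{1,z_e/\bar y_e\}$, and otherwise the unit fails. A successful hop is replaced by a path drawn from the flow for $e$, in proportion to the path amounts. This path is a sequence of at most $2r$ rides between hubs. Each run begins with a tree ride from its first stop to the hub, and ends with a tree ride from the hub to its last stop. A route thus has at most $2rh+2(b+1)=O(\alpha rBQ)$ rides.

The failure probabilities of the units sum to at most $\bar f+\sum_e(\bar y_e-z_e)^+$. By (4) and (5), this quantity has expectation at most $K/(4Q)$. We repeat the construction until it is at most $K/(2Q)$, which takes at most two attempts on average. Then at most $K/Q$ units fail with probability above $1/2$, and we leave these for the next pass.

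For every other unit, condition on success. This at most doubles the expected number of rides on a line, so each matching line has load at most $8T/Z$. Each stop causes at most two tree rides, so each copy of a tree has load at most $4T/Z$. ∎

### 5.2 Completing the rounding

The first consequence needs no skipped legs.

**Theorem 5.2** *In an undirected network, suppose the source-sink pairs of $K\ge2$ units satisfy the cut condition for $T$. Then they can be delivered in $O(T\log^3K+\log^5K)$ waves. The waves can be found in expected time polynomial in $n$ and $K$.*

**Proof:** Use Proposition 5.1 with $B=1$, $b=0$, $Q=2$, and $\Lambda=\lceil\log(2K)\rceil$. The plan has $O(\log^3K)$ layouts, load $O(T)$, and length $O(\log^2K)$. Apply Lemma 2.1. ∎

For longer horizons we cut each path into $Q$ legs, cut each leg into $Q$ shorter legs, and so on. Legs skipped at one level are served at the next.

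**Theorem 5.3** *In an undirected network, suppose a fractional flow over time meets the demands in $T$ waves. Then an integral flow over time with $O(\rho^5T)$ waves exists, and a compact description of it can be found in expected polynomial time.*

**Proof:** *Reducing the number of units.* Merge parallel edges, and merge commodities with the same source and sink. Linear programming gives a static flow of congestion $T$ on at most $m+k\le2n^2$ simple paths, with amounts $x_P$. Let
$$T_0=\min\{T,n^2\},\qquad q=\lfloor T/T_0\rfloor,\qquad y_P=\lfloor x_P/q\rfloor .$$
The integral flow $y$ has congestion $2T_0$. We will schedule $y$ and repeat the schedule $q$ times. This leaves at most $2n^2q$ units uncovered.

If $T>n^2$, send the uncovered units one at a time, in at most $2T$ waves. If $T\le n^2$, then $q=1$. In this case give each uncovered unit a random path of its commodity, with probabilities proportional to $x_P-y_P$, and add it to $y$. By a Chernoff bound, we may assume in both cases that $y$ has congestion $T_1$, for an integer $T_1=O(T_0+\log n)$.

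Now spend $T_1$ waves sending $\lfloor y_P/T_1\rfloor$ units along each path $P$ in each wave. There remain $K=O(n^4)$ units, with paths of congestion $T_1$. Let $\rho_0=1+\log n/\log(2T_0)$, and note that $\rho_0=O(\rho)$. It suffices to deliver these units in $O(\rho_0^5T_0)$ waves.

*Short horizons.* Suppose $T_0<\log^8n$. Theorem 5.2 gives $O(T_0\log^3n+\log^5n)$ waves. Here $\log^3n=O(\rho_0^5)$, and $\log^5n\le\rho_0^5\log^5(2T_0)=O(\rho_0^5T_0)$, as required.

*Long horizons.* Suppose $T_0\ge\log^8n$. Set
$$B=Q=\max\{2,\lfloor T_0^{1/14}\rfloor\},\quad J=\Big\lceil\frac{\log n}{\log Q}\Big\rceil,\quad b=\lfloor Q^{1/J}\rfloor,\quad \Lambda=\lceil\log(2KnQ)\rceil .$$
Then $J\le r=O(\rho_0)$. Since $\ln(b+2)\ge(\ln Q)/J$, we have $\alpha=O(r^2)$.

Pad each path with steps that stay in place, until it has exactly $Q^J$ steps. For $0\le j\le J$, cut it into $Q^j$ equal *blocks of level* $j$. For $j<J$, treat every block of level $j$ as a unit whose legs are its $Q$ blocks of level $j+1$. These legs are disjoint portions of the paths, so they satisfy the cut condition for $T_1$. Level $j$ has at most $2KQ^J\le2^\Lambda$ stops. Proposition 5.1 therefore gives a plan for each level $j<J$.

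A block of level $J$ is a single step. For this level, list $Z$ times the layout whose lines are the single edges. A step across $e$ rides a random one of the $u_eZ$ lines available to it, which gives load at most $T_1/Z$.

The route of an original unit is the route of its block of level $0$, with each skipped leg replaced recursively by an independently drawn route of that block. Each block is called upon at most once, so the load remains at most $8T_1/Z$. One unit calls upon at most $b^j\le Q$ blocks of level $j$. Hence the combined plan has length
$$O(JQ\cdot\alpha rQ^2)=O(r^4Q^3).$$
It has $O(J\alpha r^2Z)=O(r^5Z)$ layouts, where $Z=160Q^4$. By Lemma 2.1, the number of waves is
$$O\big(r^5(T_1+Q^7r^4+Q^4\log n)\big)=O\big(r^5(T_0+T_0^{1/2}\log^4n)\big)=O(\rho_0^5T_0).\qquad∎$$

For $k\ge2$ commodities, the cut condition for $T$ implies a fractional flow of congestion $O(T\log k)$ [2, 19]. So if $T\ge n^\varepsilon$ for a fixed $\varepsilon>0$, the cut condition guarantees an integral flow over time with $O(T\log k)$ waves, the same order as for fractional flows.

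## 6 Lower bounds

In this section, all capacities are one. Both constructions use the following *gadget*. Place $2\Delta$ *ports* on a circle and join them in pairs by $\Delta$ chords, no three through a point. Split each crossing into two adjacent nodes of degree three, so that the drawing stays planar and both chords use the new edge. The gadget has at most $2\Delta^2$ nodes, and its chords can be routed with congestion two.

Edge-disjoint paths between ports are node-disjoint, because ports have degree one and the other nodes have degree three. By planarity, the pairs of ports that they join do not cross. If all chords cross one another and storage is forbidden, each wave delivers only one unit. This is the $\Omega(\sqrt n)$ example of [12].

### 6.1 Undirected networks

Let $T\ge2$ and $p\ge2$, and set $t=\lfloor T/2\rfloor$, $L=tp^2$, and $D=2^p$. The *sites* are the points of the torus $\mathbf Z_{2L}^p$, with its Euclidean distance. Each site has a gadget with one port for each $w\in\{-1,1\}^p$, and with chords joining $w$ to $-w$. The ports are placed in a uniformly random cyclic order, independently at each site. An edge, called a *link*, joins port $w$ of site $x$ to port $-w$ of site $x+w$. There are $m_0=(2L)^pD/2$ links and at most $(4Tp^2)^p$ nodes.

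The links split into straight cycles $x,x+w,x+2w,\dots$ of $2L$ links each. Cut each cycle into two halves. Each half defines a commodity of demand $t$ between its two end ports. Routing along the halves has congestion $2t\le T$. There are $K=tm_0/L=m_0/p^2$ units, and each must move a distance of $L\sqrt p$.

**Theorem 6.1** *For all $n\ge2$ and $T\ge2$, there is an undirected instance with at most $n$ nodes that has a fractional flow with $T$ waves, but in which every integral flow needs $\Omega(T\sqrt{\rho/\log(2\rho)})$ waves.*

**Proof:** We first show that, for some choice of the cyclic orders, the network above needs at least $t\sqrt p/9$ waves.

A *segment* is a walk on the sites that traverses $p+1$ distinct links. It is determined by its first directed link and the directions $w_1,\dots,w_p$ of the others. Its *gain* is $\|w_1+\dots+w_p\|$. Between consecutive links it makes a *turn*, which pairs two ports of a site. A *system* is a set of link-disjoint segments, and its gain is the sum of their gains. It is *planar* if no two of its turns cross at any site.

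Fix a system with $j\le m_0/p$ segments. If it makes $s$ turns at a site, they use $2s$ distinct ports. The number of noncrossing pairings of these ports is the $s$th Catalan number, out of $(2s-1)!!$ pairings. So the turns are noncrossing with probability
$$\frac{2^s}{(s+1)!}\ \le\ e^{2D}D^{-s}.$$
Multiplying over the sites, the system is planar with probability at most $e^{4m_0}D^{-pj}$.

Let $S$ be a sum of $p$ independent uniform directions, and let $\xi$ be a standard normal variable. For each coordinate $i$,
$$\mathbf E\,e^{S_i^2/(4p)}=\mathbf E\,e^{\xi S_i/\sqrt{2p}}\le\mathbf E\,e^{\xi^2/4}=\sqrt2 .$$
The coordinates are independent and $\|S\|\le p+\|S\|^2/(4p)$. Thus $\mathbf E\,e^{\|S\|}\le(e\sqrt2)^p$.

There are at most $4^{m_0}$ choices for the set of first directed links of a system. Summing over these, and then over the directions of each segment,
$$\mathbf E\sum_{\text{planar systems}}e^{\text{gain}}\ \le\ e^{4m_0}\,4^{m_0}\,(e\sqrt2)^{m_0}\ <\ e^{7m_0}.$$
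Fix cyclic orders for which every planar system has gain at most $7m_0$.

Consider one wave. Cut the sequence of links used by each unit into segments, with a remainder of at most $p$ links. The segments form a planar system. Each link has length $\sqrt p$. So the first links of the segments contribute at most $m_0$ to the total distance moved, and the remainders contribute at most $Kp^{3/2}\le m_0$. The wave therefore moves the units a total distance of at most $9m_0$. They must move $KL\sqrt p=tm_0\sqrt p$ in all, which takes at least $t\sqrt p/9$ waves.

Finally, take $p=\lfloor\log n/\log(4T\rho^2)\rfloor$. Then $p\le\rho$, so the network has at most $n$ nodes. Also $p+1\ge(\rho-1)/(2\log(2\rho))$. This proves the theorem if $p\ge2$. Otherwise $\rho$ is bounded, and a single edge with demand $T$ suffices. ∎

### 6.2 Directed networks

Let $\Delta\ge2$. The sites are the triples $(i,y,z)$ with $0\le i<\Delta$, $y\in\mathbf Z_{\Delta^2}$, and $z\in\mathbf Z_{\Delta^3}$. Each site has a gadget whose ports, in cyclic order, are entrances $1,\dots,\Delta$ followed by exits $1,\dots,\Delta$. Chord $a$ is directed from entrance $a$ to exit $a$, so all chords cross. At a crossing, the two chords merge, share an arc, and separate.

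An arc leads from exit $a$ of $(i,y,z)$ to entrance $a$ of $(i+1,y+a,z+a^2)$. One unit starts at each entrance of each site with $i=0$. If it starts at entrance $a$, its sink is the exit in the last layer that is reached by always following chord $a$. These routes have congestion two.

**Theorem 6.2** *This directed instance has at most $2\Delta^8$ nodes and a fractional flow with two waves. Every integral flow needs at least $\Delta/2$ waves.*

**Proof:** There are $\Delta^6$ gadgets and $\Delta^6$ units. Suppose a unit starts at entrance $a$ and leaves the first $\Delta-1$ layers by exits $a_1,\dots,a_{\Delta-1}$. The moduli are too large for wraparound, so reaching its sink forces $\sum a_i=(\Delta-1)a$ and $\sum a_i^2=(\Delta-1)a^2$. Hence $\sum(a_i-a)^2=0$. The unit therefore passes through $\Delta$ gadgets, each from entrance $a$ to exit $a$.

Suppose there are $W$ waves. In one wave, at most one unit makes a complete passage through a given gadget. Each unit has fewer than $W$ passages that begin in one wave and end in a later one. Counting all passages gives $\Delta^7\le2W\Delta^6$. ∎

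## 7 Nonzero transit times

Let each undirected edge have an integer transit time $\tau_e\ge0$. A unit that enters $e$ in step $t$ may continue from the other end in step $t+\tau_e$. At most $u_e$ units may enter $e$ in one step, from both ends together. Storage is unlimited as before. Packet routing handles the edges with $\tau_e\ge1$, and our plans handle the rest.

**Theorem 7.1** *In a simple undirected network with nonnegative integer transit times, suppose a fractional flow over time meets the demands in $T$ steps. Then an integral one meets them in $O(T\log^5n)$ steps.*

**Proof:** Summing over time, removing cycles, and passing to a basic solution gives a static flow $x$ of congestion $T$ on at most $2n^2$ simple paths, each with transit time less than $T$. In each of $T$ steps, send $\lfloor x_P/T\rfloor$ units along $P$ without waiting. This respects capacities and ends by step $2T$.

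At most $2n^2T$ units remain. Randomized rounding assigns them to these paths with congestion $T_1=O(T+\log n)$. Spread the units on each edge evenly over its unit copies. In Theorem 1.1, we represent a unit copy of $e$ by one shared arc followed by $\tau_e$ private arcs. If $T\ge n$, that theorem directly gives $O(T)$ steps.

Suppose $T<n$. Each path consists of fewer than $T$ edges of positive transit time and at most $T$ stretches of zero transit time. The $O(n^4)$ stretches satisfy the cut condition for $T_1$ in the subnetwork of edges with zero transit time. As in Theorem 5.2, they have a plan with $R=O(\log^3n)$ layouts, load $O(T_1)$, and length $O(\log^2n)$.

Draw their routes as in Lemma 2.1, substitute them into the paths, and shortcut any repeated line. The resulting packet routing instance has $C=O(T_1)$ and $H=O(T\log^2n)$. Each step of its schedule takes $R+1$ time steps, one for each layout and one for the edges of positive transit time. The total is $O(T\log^5n)$. ∎
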